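\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\tr}{\operatorname{tr}}
\title{Exact error exponents for retrospective change-point estimation in multivariate linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Change-point estimation is studied in a multivariate linear model in which the coefficients and the number of changes are unknown. For Gaussian errors, the exact minimax exponent of the error probability is found at a fixed tolerance, both for homogeneous deterministic predictors and for stationary $\psi$-mixing predictors with an unknown law. For general deterministic predictors and a given number of changes, an estimate without tuning parameters is constructed, its exponent is computed, and it is proved that a gain at one parameter value forces a loss at another. Under mixing and Cram\'er conditions alone, this estimate obeys an exponential bound which repairs and strengthens that of Brodsky and Darkhovsky (2011).
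\end{abstract}

\section{Introduction}

The subject of this paper is the probability of a large error in dating the changes of a multivariate linear model. Let us first recall what is known.

Least squares estimates of change-points in regressions were studied by Bai (1997) and Bai and Perron (1998), and systems of equations by Qu and Perron (2007). For changes of a fixed size the error is bounded in probability. Finite-sample results were obtained later by Frick, Munk and Sieling (2014) and by Verzelen et al.\ (2023) for step signals. Xu et al.\ (2024) treated regressions with dependent data. These papers determine rates and limit laws, but not the best exponent of the error probability.

Exact exponents go back to Korostelev (1997), for a change in a Wiener process. Puhalskii and Spokoiny (1998) reduced large deviation minimax risks to a general variational problem. For one change between known distributions, Yadav et al.\ (2026) gave finite-sample bounds whose exponents agree within a factor of two. For Gaussian means, Chan (2023) and Reale, Price and Robertson (2027) found sharp results on recovering the exact date.

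Brodsky and Darkhovsky (2011), cited below as BD, posed the problem for multivariate linear models. They consider the probability that, in a sample of size $N$, the number of changes is wrong or some change is missed by more than $\epsilon N$. Their lower bound has the form $\exp(-cN\epsilon)$. Their upper bound for one change has the form $\exp(-cN\epsilon^2)$ for independent errors, and is weaker under dependence. Moreover, their estimate can be inconsistent (see Section 5).

At a fixed $\epsilon$ the coefficients cannot be treated as known, because an error in estimating them is an event on the same exponential scale. The goals of this paper are therefore the following:

1) To find the exact minimax exponent when both the coefficients and the number of changes are unknown. Suppose, for example, that a Gaussian mean has jumps of size at least $B$, at least $\delta N$ apart, and that the variance is $\sigma^2$. Then the minimax error probability is
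\[
\exp\Big(-\frac{NB^2}{4\sigma^2}\min\Big\{\frac{\epsilon\delta}{\epsilon+\delta},\frac\delta4\Big\}+o(N)\Big).
\]

2) To construct, for general deterministic predictors, one estimate whose exponents are explicit and unimprovable at individual parameter values.

3) To prove for this estimate, under mixing and Cram\'er conditions, a bound whose exponent is linear in the tolerance.

The first-order constant $\epsilon B^2/4\sigma^2$ already belongs to the problem with known levels, and we claim no novelty for it.

Section 2 describes the model, and Section 3 gives the lower bounds. Section 4 contains the estimates and the main theorems. Examples follow in Section 5 and conclusions in Section 6. The proofs are collected in the Appendix.

\section{Problem statement and general assumptions}

\subsection{General model}

We observe $X_n\in\mathbb R^K$ and $Y_n\in\mathbb R^M$, where
\begin{equation}
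Y_n=\pi_nX_n+\nu_n,\qquad \pi_n=\pi(n/N),\qquad n=1,\dots,N.
\end{equation}
The unknown step function $\pi$ equals the $M\times K$ matrix $a_i$ on $(\theta_{i-1},\theta_i]$. Here $0=\theta_0<\theta_1<\dots<\theta_{k+1}=1$ and $\Delta_i=a_i-a_{i+1}\ne0$. The change-points are $\tau_i=[\theta_iN]$.

We regard $Y$, $\nu$ and $\mu_\pi=(\pi_nX_n)_{n\le N}$ as vectors in $\mathbb R^{MN}$. A star denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

\subsection{General assumptions}

Let $V(t)$ be a continuous symmetric $K\times K$ matrix function such that $A(s,t)=\int_s^tV(u)\,du$ is positive definite for all $s<t$. Put
\[
\Gamma_N=\sup_{s<t}\Big\|N^{-1}\!\!\sum_{sN<n\le tN}\!\!X_nX_n^*-A(s,t)\Big\|,
\qquad \kappa_i^2=\tr\Delta_iV(\theta_i)\Delta_i^* .
\]
The $i$th change is called \emph{visible} if $\kappa_i>0$. Each theorem says which of the following conditions it uses.

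A) \emph{Mixing condition.} There are numbers $\psi(m)\to0$, not depending on $N$, such that $|\PP(GH)-\PP(G)\PP(H)|\le\psi(m)\PP(G)\PP(H)$ whenever the event $G$ is determined by $(X_i,\nu_i)_{i\le n}$ and $H$ by $(X_i,\nu_i)_{i\ge n+m}$.

B) \emph{Cram\'er condition.} $\sup_{n,N}\EE\exp(c\|X_n\|^2+c\|\nu_n\|^2)<\infty$ for some $c>0$.

C) \emph{Second moments.} $\EE X_nX_n^*=V(n/N)$ and $\EE\nu_nX_n^*=0$.

D) \emph{Deterministic predictors.} The $X_n$ are not random, and $\Gamma_N\to0$.

E) \emph{Sub-Gaussian errors.} $\EE e^{\langle g,\nu\rangle}\le e^{\sigma^2\|g\|^2/2}$ for all $g\in\mathbb R^{MN}$.

Conditions A--C cover the settings of Theorems 3--5 of BD, with mixing imposed on the sequence itself, as in their proofs. Their deterministic predictors $X_n=F(n/N)$, with $F$ continuous, satisfy D with $V=FF^*$.

The errors are called \emph{Gaussian} if they are independent $\mathcal N(0,\sigma^2I)$ vectors, independent of the predictors.

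\section{Preliminary results: prior inequalities}

\subsection{Known number of change-points}

For an interval $J$ and a step function $f$, let
$\rho_J(\pi,f)=\int_J\tr(\pi-f)V(\pi-f)^*\,ds$. For $1\le j\le k$ and $t\in(0,1)$, define
\[
D_j(\pi,t)=\frac1{4\sigma^2}
\begin{cases}
\inf\{\rho_{(0,t]}(\pi,f): f\text{ has at most }j-1\text{ jumps}\},&t>\theta_j,\\
\inf\{\rho_{(t,1]}(\pi,f): f\text{ has at most }k-j\text{ jumps}\},&t<\theta_j.
\end{cases}
\]
The error exponent of an estimate $\tilde\theta_j$ is
\[
e_N(\pi,t)=-\frac1N
\begin{cases}
\ln\PP_\pi\{\tilde\theta_j>t\},&t>\theta_j,\\
\ln\PP_\pi\{\tilde\theta_j\le t\},&t<\theta_j.
\end{cases}
\]

\begin{thm}
Let D hold, let the errors be Gaussian, and let $t\ne\theta_j$. Suppose that either

(i) $k=1$, or

(ii) all changes are visible and $|t-\theta_j|\le\epsilon_0$, where $\epsilon_0=\epsilon_0(\pi,V)>0$ is sufficiently small.

\noindent Then
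\begin{equation}\label{D}
D_j(\pi,t)=\frac1{4\sigma^2}\tr\Delta_j(A_1^{-1}+A_2^{-1})^{-1}\Delta_j^*,
\end{equation}
where $A_1=A(\theta_{j-1},\theta_j)$, $A_2=A(\theta_j,t)$ for $t>\theta_j$, and $A_1=A(\theta_j,\theta_{j+1})$, $A_2=A(t,\theta_j)$ for $t<\theta_j$.

Moreover, there is a $\pi'$ with $k$ changes, whose $j$th change lies on the other side of $t$, such that $D_j(\pi',t)=D_j(\pi,t)$ and every estimate consistent at $\pi$ and $\pi'$ satisfies
\begin{equation}\label{trade}
\limsup_{N\to\infty}\Big(\sqrt{e_N(\pi,t)}+\sqrt{e_N(\pi',t)}\Big)\le2\sqrt{D_j(\pi,t)}.
\end{equation}
\end{thm}

See Appendix A for the proof.

\subsection{Unknown number of change-points}

Fix $B>0$ and $0<\epsilon\le\delta$ with $3\delta+2\epsilon<1$. Let $\mathcal C_N$ be the class of all step sequences $(\pi_n)_{n\le N}$ whose pieces have length at least $\delta N$ and whose jumps have norm at least $B$. The number $k\ge0$ of jumps and the coefficients are otherwise arbitrary. The risk of an estimate is
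\begin{equation}\label{risk}
\sup_{\pi\in\mathcal C_N}\PP_\pi\Big\{\tilde k\ne k\ \text{ or }\ \max_{j\le k}|\tilde\tau_j-\tau_j|>\epsilon N\Big\}.
\end{equation}
Let $\mathcal R_N$ be its infimum over all estimates, including those which use $\sigma$ and the law of the predictors.

The predictors are called \emph{homogeneous} if they satisfy D with a constant $V$, or if they form a strictly stationary sequence satisfying A and B. For such predictors and $M\times K$ matrices $u,v$, put
\begin{align}
h(u)&=-\lim_{N\to\infty}\frac2N\ln\EE\exp\Big(-\frac1{8\sigma^2}\sum_{n\le N}\|uX_n\|^2\Big),\label{h}\\
\Psi(x)&=\min\{\delta h(u)+xh(v):\ \|u+v\|\ge B\}.\notag
\end{align}

\begin{thm}
Let the predictors be homogeneous and the errors Gaussian. Then the above limit and minimum exist, and
\[
\liminf_{N\to\infty}N^{-1}\ln\mathcal R_N\ge-\min\{\Psi(\epsilon),\tfrac12\Psi(\delta)\}.
\]
\end{thm}

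See Appendix B for the proof.

\section{Main results}

\subsection{Known number of change-points}

A \emph{candidate} $\varphi$ consists of integer cut points $0=n_0\le n_1\le\dots\le n_k\le n_{k+1}=N$ and arbitrary matrices $b_1,\dots,b_{k+1}$. Put $\varphi_n=b_i$ for $n_{i-1}<n\le n_i$, and $S(\varphi)=\|Y-\mu_\varphi\|^2$. For $0\le l\le N$, let
\[
d_j^+(\varphi,l)=\min_f\sum_{n\le l}\|(\varphi_n-f_n)X_n\|^2,\qquad
d_j^-(\varphi,l)=\min_f\sum_{n>l}\|(\varphi_n-f_n)X_n\|^2 .
\]
The sequence $f$ has at most $j-1$ jumps in the first minimum and at most $k-j$ in the second. Define
\begin{align*}
L_j(l)&=\min_{\varphi:\,n_j(\varphi)\le l}\big[S(\varphi)-\tfrac12d_j^+(\varphi,l)\big],\\
R_j(l)&=\min_{\varphi:\,n_j(\varphi)\ge l}\big[S(\varphi)-\tfrac12d_j^-(\varphi,l)\big].
\end{align*}
These minima are attained: for fixed cut points, each bracket is a continuous function of $\mu_\varphi$ and is at least $\|Y-\mu_\varphi\|^2-\frac12\|\mu_\varphi\|^2$. The function $L_j$ does not increase, $R_j$ does not decrease, and $L_j(N)\le R_j(N)$. The proposed estimate is
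\begin{equation}\label{est}
\hat\tau_j=\min\{l:L_j(l)\le R_j(l)\},\qquad\hat\theta_j=\hat\tau_j/N.
\end{equation}
It uses no trimming, tolerance or noise level. The idea of correcting a likelihood by a fraction of a parameter-dependent exponent comes from the competitive minimax tests of Feder and Merhav (2002).

\subsubsection{Deterministic predictors}

\begin{thm}
Let D and E hold, and put $p=(k+1)KM$. For $\tau_j\le l\le N$ and $x=d_j^+(\pi,l)/4\sigma^2$,
\begin{equation}\label{fin}
\PP_\pi\{\hat\tau_j>l\}\le(N+1)^k(2+x)^{p/2}e^{1-x}.
\end{equation}
The same bound holds for $\PP_\pi\{\hat\tau_j\le l\}$ when $0\le l\le\tau_j$ and $x=d_j^-(\pi,l)/4\sigma^2$. Consequently, for every $\pi$ and every $t\ne\theta_j$,
\begin{equation}\label{att}
\liminf_{N\to\infty}e_N(\pi,t)\ge D_j(\pi,t)>0.
\end{equation}
If $X_n=F(n/N)$ with $F$ continuous and all changes are visible, then for large $N$ the factor $(N+1)^k$ may be replaced by $C(2+x)^k$, with $C$ independent of $N$ and $l$.
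\end{thm}

The proof is in Appendix C. Applying (\ref{att}) at both $\pi$ and $\pi'$ and using (\ref{trade}), we obtain the following.

\begin{cor}
Under the assumptions of Theorem 1, estimate (\ref{est}) satisfies $e_N(\pi,t)\to D_j(\pi,t)$. So does every estimate which satisfies (\ref{att}) everywhere. In particular, for one change the exponent is exact and unimprovable for all coefficients, locations and tolerances.
\end{cor}

\begin{rmk}
Let $M=1$ and $X_n=F(n/N)$. Theorem 1 and Corollary 1 extend to stationary centered Gaussian errors with a positive spectral density and nonnegative summable covariances, with $\sigma^2=\sum_{l\in\mathbb Z}\EE\nu_0\nu_l$. Indeed, the covariance matrix satisfies $cI\le\Sigma_N\le\sigma^2I$, which gives E. The vector $g=\mu_\pi-\mu_{\pi'}$ samples a piecewise continuous function, so $\|\Sigma_Ng-\sigma^2g\|=o(\sqrt N)$. Hence $g^*\Sigma_N^{-1}g=\|g\|^2/\sigma^2+o(N)$, which is all that Appendix A needs.
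\end{rmk}

\subsubsection{Stochastic predictors}

In the next theorem the predictors may be random or deterministic, and the errors may be dependent and non-Gaussian.

\begin{thm}
Let A--C hold. Then for every $\epsilon>0$ there are $c,C$ such that $\PP_\pi\{\max_j|\hat\theta_j-\theta_j|>\epsilon\}\le Ce^{-cN}$. If the $j$th change is visible, there are $c,C$ such that
\begin{equation}\label{mix}
\PP_\pi\{|\hat\tau_j-\tau_j|>r\}\le Ce^{-cr}\qquad\text{for all }N\text{ and }r\ge1.
\end{equation}
The constants depend on the locations of the changes only through lower bounds for the spacings and, in (\ref{mix}), for $\kappa_j$.
\end{thm}

The proof is in Appendix D. With $r=\epsilon N$, the exponent in (\ref{mix}) is linear in $\epsilon$ however slowly $\psi$ decreases. The rank condition of BD, which forces $M\le K$, is not needed.

\subsection{Unknown number of change-points}

Let $\bar k\ge k$ be known; for the class $\mathcal C_N$ take $\bar k=[1/\delta]$. We use two methods.

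\emph{Method 1.} Let $Q_m$ be the least residual sum of squares over step sequences with at most $m$ jumps. Given a threshold $\lambda>0$, put
\[
\hat k=\min\{m\le\bar k:\ Q_m-Q_{2\bar k}\le\lambda N\},
\]
or $\hat k=\bar k$ if there is no such $m$. Then apply (\ref{est}) with $\hat k$ in place of $k$.

\emph{Method 2.} This is a rule of the kind considered by Puhalskii and Spokoiny (1998). Put $r=[\epsilon N]$. Say that two vectors of change-points \emph{conflict} if they have different lengths or differ by more than $2r$ in some coordinate.

1. For each vector $T$ of change-points occurring in $\mathcal C_N$, compute the infimum of $S$ over the members of $\mathcal C_N$ with these change-points.

2. List the vectors in increasing order of this value. Keep all those preceding the first one which conflicts with an earlier one.

3. Estimate $k$ by the common length of the kept vectors, and $\tau_j$ by $r$ plus the least of their $j$th coordinates.

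\begin{thm}
Let the predictors be homogeneous and the errors Gaussian. Then
\begin{equation}\label{main}
\lim_{N\to\infty}N^{-1}\ln\mathcal R_N=-\min\{\Psi(\epsilon),\tfrac12\Psi(\delta)\}.
\end{equation}
Method 2 attains this exponent without using $\sigma$ or the law of the predictors.

Under D, let $\omega$ be the least eigenvalue of $V$. Then the minimum in (\ref{main}) equals
\begin{equation}\label{closed}
\frac{\omega B^2}{4\sigma^2}\min\Big\{\frac{\epsilon\delta}{\epsilon+\delta},\frac\delta4\Big\},
\end{equation}
and Method 1 with $\lambda=\omega B^2\delta/8$ attains it for all admissible $\epsilon$ simultaneously.
\end{thm}

Thus in (\ref{closed}) the risk is governed by locating the changes when $\epsilon<\delta/3$, and by counting them when $\epsilon>\delta/3$.

\begin{rmk}
The upper bounds use only condition E and the independence of errors and predictors. Hence (\ref{main}) remains true if the supremum in (\ref{risk}) is also taken over all such error laws, serially dependent or not.
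\end{rmk}

The proof of Theorem 5, in Appendix E, also yields the following.

\begin{cor}
Let either A--C or D--E hold, and fix $\pi$. For every sufficiently small $\lambda>0$, Method 1 satisfies $\PP_\pi\{\hat k\ne k\}\le Ce^{-cN}$. In particular, Theorem 4 remains true when $k$ is estimated and $\hat k\ne k$ is counted as an error.
\end{cor}

\section{Examples}

\subsection{Deterministic regression plan}

\emph{1. A linear trend.} Let $M=k=1$, $F(t)=(1,t)^*$, $\theta_1=1/2$ and $\Delta_1=(8,-12)$, with Gaussian errors. The assumptions of Theorem 3 of BD hold. Their estimate maximizes the norm of a statistic which converges uniformly in probability to a continuous function $m$. By their formula (C.0), for $t\le1/2$,
\[
m(t)=A(0,t)A(0,1)^{-1}A(\tfrac12,1)\Delta_1^*=A(0,t)(1,-3)^*=(t-\tfrac32t^2,\ \tfrac12t^2-t^3)^*.
\]
Thus $\|m(1/2)\|=1/8$, while $\|m(1/3)\|>1/6$. Their estimate is therefore inconsistent whenever its search interval contains $1/3$. The step that fails in their proof is the claim that $A(0,\theta)^2-A(0,t)^2$ is positive definite.

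Corollary 1 applies to every change of a linear trend, including invisible ones. If the trend is continuous and its slope changes by $\gamma$ at $\theta$, then (\ref{D}) gives
\[
D_1(\pi,\theta+\epsilon)=\frac{\gamma^2}{12\sigma^2}\Big(\frac{\theta\epsilon}{\theta+\epsilon}\Big)^3 .
\]

\emph{2. A shift of the mean.} Let a Gaussian mean fall from $\kappa$ to $0$ at $\theta$. The exponent of (\ref{est}) at $t=\theta+\epsilon$ is $\kappa^2\theta\epsilon/(4\sigma^2(\theta+\epsilon))$.

The estimate of BD ($q=0$) and the trimmed least squares estimate ($q=1/2$) maximize $|z(s)|/(s(1-s))^q$, where $z$ is the centered partial sum process. Change the mean to $w\kappa$ on $(\theta,\theta+\epsilon']$, where $\epsilon'>\epsilon$. The limit criterion increases before $\theta$ and decreases after $\theta+\epsilon'$. In between, its logarithmic derivative is
\[
\frac{w-\theta-q(1-2\theta)}{\theta(1-\theta)}+O(\epsilon').
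\]
So for $w>\theta+q(1-2\theta)$ and small $\epsilon'$, the estimate converges to $\theta+\epsilon'$ under the changed law. By the Neyman--Pearson lemma, its exponent under the original law is at most $\epsilon'w^2\kappa^2/2\sigma^2$.

For $\theta\le1/2$ and $\epsilon\to0$, both exponents are thus at most $(1+o(1))\epsilon\kappa^2/8\sigma^2$, which is half that of (\ref{est}). For $\theta>1/2$ the same holds on the left side.

\subsection{Stochastic regression plan}

Let $M=1$, and let the $X_n$ be independent $\mathcal N(0,I)$ vectors. Then $h(u)=\ln(1+\|u\|^2/4\sigma^2)$, and (\ref{main}) holds with
\[
\Psi(x)=\min_{0\le y\le B}\Big[\delta\ln\Big(1+\frac{y^2}{4\sigma^2}\Big)+x\ln\Big(1+\frac{(B-y)^2}{4\sigma^2}\Big)\Big].
\]
This exponent grows logarithmically in $B$. For deterministic predictors with the same $V$ it grows quadratically.

\section{Conclusions}

1. The minimax exponent for counting and locating changes with unknown coefficients has been found exactly, for homogeneous deterministic and stochastic predictors.

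2. For general deterministic predictors, estimate (\ref{est}) has exponents at least $D_j(\pi,t)$ at all tolerances. For Gaussian errors they are exact and unimprovable at all tolerances when $k=1$, and at all small fixed tolerances when there are several visible changes.

3. Under mixing and Cram\'er conditions alone, the error at a visible change has an exponential tail, uniformly in $N$. The constant in this bound is not claimed to be optimal.

A fast algorithm for (\ref{est}) with several changes is not provided here.

\bigskip
\noindent{\Large\bf Appendix. Proofs of theorems}
\appendix

\section{Proof of Theorem 1}

\begin{lem}
Let $\pi$ have exactly $m$ jumps inside an interval $J$. For every $\eta>0$ there is $\chi>0$ with the following property. If $f$ has at most $m$ jumps and $\rho_J(\pi,f)<\chi$, then $f$ has exactly $m$ jumps in $J$, and its jump positions and values are within $\eta$ of those of $\pi$. For large $N$ and $\Gamma_N<\chi$, the same holds with $N^{-1}\sum_{n/N\in J}\|(\pi_n-f_n)X_n\|^2$ in place of $\rho_J$.
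\end{lem}

\begin{proof}
We may take $\eta$ smaller than a quarter of the shortest piece. On intervals of length $\eta$, the eigenvalues of $A$ exceed some $c_\eta>0$. So do those of $N^{-1}\sum X_nX_n^*$, if $\Gamma_N$ is small.

If $f$ is constant on the $\eta$-neighborhood of $\theta_i$, the distance is at least $c_\eta\|\Delta_i\|^2/2$. Hence, for small $\chi$, each of these $m$ disjoint neighborhoods contains exactly one jump of $f$. Then $f$ equals a constant $b_i$ on the middle half of the $i$th piece, and $c_\eta\|b_i-a_i\|^2<\chi$.
\end{proof}

By symmetry, let $t>\theta_j$. In both cases (i) and (ii) we may assume $t<\theta_{j+1}$. Write $b=a_{j+1}$. The best constant approximation of $\pi$ on $(\theta_{j-1},t]$ is $b+z$, where
\[
z=\Delta_jA_1(A_1+A_2)^{-1}\ne0 .
\]
Its residual is $G_0=\tr\Delta_j(A_1^{-1}+A_2^{-1})^{-1}\Delta_j^*>0$.

For $t<u<\theta_{j+1}$, obtain $\pi^u$ from $\pi$ by replacing $\theta_j$, $a_j$, $a_{j+1}$ with
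\[
u,\qquad b+z,\qquad b_u=b-zA(t,u)A(u,\theta_{j+1})^{-1}.
\]
The jump at $u$ is $zA(t,\theta_{j+1})A(u,\theta_{j+1})^{-1}\ne0$. Since $zA(t,u)+(b_u-b)A(u,\theta_{j+1})=0$, the best constant approximation of $\pi^u$ on $(t,\theta_{j+1}]$ is $b$. We have $\rho_{(0,t]}(\pi,\pi^u)=G_0$ and
\[
\rho_{(t,1]}(\pi,\pi^u)=G(u):=\tr z\big[A(t,u)+A(t,u)A(u,\theta_{j+1})^{-1}A(t,u)\big]z^*.
\]
The function $G$ is continuous, tends to $0$ as $u\downarrow t$, and tends to $\infty$ as $u\uparrow\theta_{j+1}$. Choose $u$ with $G(u)=G_0$, and put $\pi'=\pi^u$. We claim that
\begin{equation}\label{conj}
4\sigma^2D_j(\pi,t)=G_0=4\sigma^2D_j(\pi',t).
\end{equation}
For $k=1$ the competitors $f$ in both infima are constants, so this has just been shown.

In case (ii), let $t\downarrow\theta_j$. Then $G_0\to0$ and $z\to\Delta_j$. As $G(u)\ge\tr zA(t,u)z^*$, also $u\to\theta_j$ and $b_u\to b$. In particular, $\pi'$ eventually has exactly $k$ changes.

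In both infima it suffices to consider competitors at distance at most $G_0$. Apply Lemma 1 on $(0,\theta_j]$ for the first infimum. For the second, apply it on $((\theta_j+\theta_{j+1})/2,1]$, using the triangle inequality and $\rho_{(0,1]}(\pi,\pi')\to0$. It follows that a competitor has one jump near each $\theta_i$ with $i<j$ (respectively $i>j$) and no others, and that its values are near those of $\pi$.

Move such a jump to $\theta_i$. On the interval crossed, the integrand changes from $\kappa_i^2+o(1)$ to $o(1)$, so the distance does not increase. Hence only competitors with jumps at the points $\theta_i$ matter. Among them the best is $\pi'$ on $(0,t]$ and $\pi$ on $(t,1]$. This proves (\ref{conj}), and with it (\ref{D}).

Now $\|\mu_\pi-\mu_{\pi'}\|^2/N\to2G_0=8\sigma^2D_j(\pi,t)$. The event $\{\tilde\theta_j>t\}$ is a test between $\pi$ and $\pi'$. Write its two error probabilities as $\bar\Phi(y)$ and $\bar\Phi(y')$, where $\bar\Phi$ is the standard normal tail. By consistency, $y,y'\ge0$ for large $N$. By the Neyman--Pearson lemma,
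\[
y+y'\le\|\mu_\pi-\mu_{\pi'}\|/\sigma .
\]
Since $-\ln\bar\Phi(y)=y^2/2+O(\ln(2+y))$, inequality (\ref{trade}) follows. \qed

\section{Proof of Theorem 2}

By A, the expectation of a product of nonnegative functions of $l$ blocks, separated by $m$ steps, lies between $(1-\psi(m))^l$ and $(1+\psi(m))^l$ times the product of the expectations, provided $\psi(m)<1$.

Let $\zeta_n$ be a centered entry of $X_nX_n^*$, $\nu_nX_n^*$, $\|X_n\|^2$ or $\|\nu_n\|^2$. By B, $\EE e^{s\zeta_n}\le e^{Cs^2}$ for small $|s|$. As in BD, split an integer interval $J$ into residue classes modulo $m$. H\"older's inequality gives
\begin{equation}\label{mgf}
\EE\exp\Big(\frac sm\sum_{n\in J}\zeta_n\Big)\le\big[(1+\psi(m))e^{Cs^2}\big]^{|J|/m}.
\end{equation}
For a sequence $f$ of matrices, write
\[
U(f)=\frac1{8\sigma^2}\sum_{n\le N}\|f_nX_n\|^2,\qquad H(f)=\frac12\sum_{n\le N}h(f_n).
\]

\begin{lem}
For homogeneous predictors the limit (\ref{h}) exists. The function $h$ is continuous, even and nondecreasing along rays, and $h(0)=0$. If $\mathcal F_N$ are nonrandom families of step sequences with uniformly bounded values and numbers of jumps, then
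\begin{equation}\label{net}
\ln\EE\sup_{f\in\mathcal F_N}e^{-U(f)}\le-\inf_{f\in\mathcal F_N}H(f)+o(N).
\end{equation}
For a single $f$ with fixed values and pieces of length at least $cN$, we have $\ln\EE e^{-U(f)}=-H(f)+o(N)$.
\end{lem}

\begin{proof}
Under D we have $h(u)=\tr uVu^*/4\sigma^2$, and $U(f)=H(f)+o(N)$ uniformly on $\mathcal F_N$. This proves the lemma in that case.

In the stationary case fix $m$ with $\psi(m)\le1/2$, and let $M_N(u)$ be the expectation in (\ref{h}). Dropping $m$ nonnegative terms gives $M_{n+m+l}\le\frac32M_nM_l$. Hence $\ln(\frac32M_{n-m})$ is subadditive for $n>m$, and the limit exists. Evenness and monotonicity are clear. By Jensen's inequality, $\EE e^{-U(f)}\ge e^{-CN}$ for uniformly bounded $f$.

Delete the last $m$ indices of each piece of $f$, and factorize. If the values of $f$ lie in a fixed finite set, this gives $\ln\EE e^{-U(f)}\le-H(f)+o(N)$, uniformly in the jump positions.

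By (\ref{mgf}), $\PP\{\sum\|X_n\|^2>LN\}\le e^{-(cL-C)N}$. For a large fixed $L$ this is negligible against the Jensen bound. Outside this event, changing the values of $f$ by at most $\eta$ changes $U(f)$ by at most $CL\eta N$. Hence $h$ is locally Lipschitz. Now round the values to a finite $\eta$-net, sum over the polynomially many rounded sequences, and let $\eta\to0$. This gives (\ref{net}).

For the last assertion write $U(f)=U_0+\sum_iG_i$, where $G_i$ is the contribution of the $i$th deleted block. Factorization gives $\EE e^{-U_0}=e^{-H(f)+o(N)}$. Dropping $m$ further terms on each side of the $i$th block, and using B, we get
\[
\EE[e^{-U_0};\,G_i>\eta N]\le e^{-H(f)+o(N)}\PP\{G_i>\eta N\}\le e^{-H(f)-c\eta N+o(N)}.
\]
Therefore $\EE e^{-U(f)}\ge e^{-H(f)-C\eta N+o(N)}$ for every $\eta>0$.
\end{proof}

Put $\bar u=u\min(1,B/\|u\|)$, with $\bar0=0$. Let $\|u+v\|\ge B$. Then either $(\bar u,\bar v)=(u,v)$, or one of the pairs $(\bar u,0)$, $(0,\bar v)$ satisfies the constraint in the definition of $\Psi$. Consequently
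\begin{equation}\label{trunc}
\delta h(u)+xh(v)\ge\delta h(\bar u)+xh(\bar v)\ge\Psi(x).
\end{equation}
The same remark restricts the minimum defining $\Psi$ to $\|u\|,\|v\|\le B$, so it is attained.

Suppose that no decision is correct for both $\pi,\pi'\in\mathcal C_N$. Condition on the predictors. The Neyman--Pearson lemma, the bound $\bar\Phi(y)\ge c_\eta e^{-(1+\eta)y^2/2}$ and Jensen's inequality give, for every $\eta>0$,
\begin{equation}\label{two}
\mathcal R_N\ge\EE\bar\Phi\big(\|\mu_\pi-\mu_{\pi'}\|/2\sigma\big)\ge c_\eta\big(\EE e^{-U(\pi-\pi')}\big)^{1+\eta}.
\end{equation}
We use two such pairs. In both, $z$ is a fixed matrix of sufficiently large norm.

First, let $(u,v)$ attain $\Psi(\epsilon)$. On consecutive blocks of lengths $\lceil\delta N\rceil$, $2[\epsilon N]+2$, $\lceil\delta N\rceil$, and on the rest of the sample, take
\[
\pi=(u+v,\,0,\,0,\,z),\qquad\pi'=(v,\,v,\,-u,\,z).
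\]
Both belong to $\mathcal C_N$ for large $N$. Their first change-points differ by more than $2\epsilon N$, and $H(\pi-\pi')=N\Psi(\epsilon)+O(1)$.

Second, let $(u,v)$ attain $\Psi(\delta)$. On two blocks of length $\lceil\delta N\rceil$ and on the rest, take $\pi=(u,-v,z)$ and $\pi'=(0,0,z)$. The numbers of changes differ, and $H(\pi-\pi')=N\Psi(\delta)/2+O(1)$.

The theorem follows from (\ref{two}) and Lemma 2. \qed

\section{Proof of Theorem 3}

The next lemma is deterministic and holds for arbitrary data.

\begin{lem}
If $\hat\tau_j>l$, there is a candidate $\varphi'$ with $n_j(\varphi')\ge l$ such that every candidate $\varphi$ with $n_j(\varphi)\le l$ satisfies
\begin{equation}\label{path}
d_j^+(\varphi,l)\le2\langle Y-\mu_\varphi,g\rangle-\tfrac12\|g\|^2,\qquad g=\mu_{\varphi'}-\mu_\varphi .
\end{equation}
If $\hat\tau_j\le l$, the same holds for $d_j^-$, with $n_j(\varphi')\le l\le n_j(\varphi)$.
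\end{lem}

\begin{proof}
Let $n_j(\varphi)\le l\le n_j(\varphi')$. Then $\varphi'$ has at most $j-1$ jumps on $(0,l]$, and $\varphi$ has at most $k-j$ jumps on $(l,N]$. Each is thus a competitor for the other, and on disjoint parts of the sample. Hence
\[
d_j^+(\varphi,l)+d_j^-(\varphi',l)\le\|g\|^2 .
\]
If $\hat\tau_j>l$, then $R_j(l)<L_j(l)$. Let $\varphi'$ attain $R_j(l)$. Then
\begin{align*}
\tfrac12d_j^+(\varphi,l)&\le S(\varphi)-S(\varphi')+\tfrac12d_j^-(\varphi',l)\\
&\le2\langle Y-\mu_\varphi,g\rangle-\|g\|^2+\tfrac12\|g\|^2-\tfrac12d_j^+(\varphi,l),
\end{align*}
which is (\ref{path}). If $\hat\tau_j\le l$, then $L_j(l)\le R_j(l)$ by monotonicity, and the argument is symmetric.
\end{proof}

For a vector $T$ of cut points, let $P_T$ be the orthogonal projection onto the space of signals $\mu_\varphi$ with these cut points. With $k$ cut points this space has dimension at most $p$. Put $w_T=\mu_\pi-P_T\mu_\pi$.

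Take $\varphi=\pi$ in Lemma 3, and let $T$ be the cut points of $\varphi'$. Then $g=P_Tg-w_T$. Maximizing over $P_Tg$ shows that the right side of (\ref{path}) is at most
\[
W_T=2\|P_T\nu\|^2-2\langle\nu,w_T\rangle-\tfrac12\|w_T\|^2 .
\]
We linearize the quadratic term as in Hsu, Kakade and Zhang (2012). Rescale so that $\sigma=1$. Let $0<\gamma<1$, and let $\xi$ be a standard Gaussian vector in the range of $P_T$, independent of $\nu$. Since $\xi\perp w_T$, condition E gives
\begin{align}
\EE e^{\gamma W_T/4}&=e^{-\gamma\|w_T\|^2/8}\,\EE\exp\langle\nu,\sqrt\gamma\,\xi-\gamma w_T/2\rangle\notag\\
&\le(1-\gamma)^{-p/2}e^{-\gamma(1-\gamma)\|w_T\|^2/8}.\label{lin}
\end{align}
The error event implies $\max_TW_T\ge4x$. By Markov's inequality with $\gamma=1-1/(2+x)$, its probability is at most
\begin{equation}\label{sum}
(2+x)^{p/2}e^{1-x}\sum_T\exp\Big(-\frac{\|w_T\|^2}{16(2+x)}\Big).
\end{equation}
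There are at most $(N+1)^k$ terms, which proves (\ref{fin}).

Next, $\min_bN^{-1}\sum_{n/N\in J}\|(\pi_n-b)X_n\|^2\to\min_b\rho_J(\pi,b)$ uniformly over intervals $J$. For $|J|\ge\eta$ this follows from the normal equations and $\Gamma_N\to0$. For $|J|<\eta$ both sides are at most $C\eta+o(1)$, as $b=0$ shows. Summing over the pieces of a competitor, we get $x/N\to D_j(\pi,t)$ for $l=[tN]$. The limit is positive by Lemma 1. This proves (\ref{att}).

Finally, let $X_n=F(n/N)$ and let all changes be visible. Consider a candidate $\varphi$ with cut points $n_i$ and values $b_i$. If $\|\mu_\varphi-\mu_\pi\|^2<\chi N$ with $\chi$ small, then by Lemma 1 the $n_i/N$ are close to $\theta_i$ and the $b_i$ are close to $a_i$. Every index between $n_i$ and $\tau_i$ then contributes at least $\kappa_i^2/2$ to $\|\mu_\varphi-\mu_\pi\|^2$. Otherwise this quantity is at least $\chi N\ge(\chi/k)\sum_i|n_i-\tau_i|$.

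Hence $\|w_T\|^2\ge c\sum_i|n_i-\tau_i|$ for all $T$. Summing geometric series bounds the sum in (\ref{sum}) by $C(2+x)^k$. \qed

\medskip
For later use, let $Z$ be the maximum of $\|P_T\nu\|$ over all $T$ with at most $3\bar k$ cut points (take $\bar k=k$ when $k$ is known). For fixed predictors and under E, the calculation (\ref{lin}) with $w_T=0$ gives
\begin{equation}\label{Z}
\PP\{Z^2\ge2\sigma^2x\}\le C_\gamma(N+1)^{3\bar k}e^{-\gamma x},\qquad0<\gamma<1,
\end{equation}
where $C_\gamma$ does not depend on the predictors.

\section{Proof of Theorem 4}

Given $\eta>0$, choose in (\ref{mgf}) first a small $s>0$ with $Cs\le\eta/4$, and then $m$ with $\ln(1+\psi(m))\le s\eta/4$. Markov's inequality yields
\begin{equation}\label{conc}
\PP\Big\{\Big|\sum_{n\in J}\zeta_n\Big|>\eta l\Big\}\le2e^{-s\eta l/2m}\qquad\text{for }l\ge|J|.
\end{equation}
So, outside an event of probability $Ce^{-cN}$, all these sums over all intervals are at most $\eta N$ in absolute value. Then $\Gamma_N\le C\eta+o(1)$.

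The quantity $\|P_T\nu\|^2$ is a sum over the pieces of $T$. A piece $J$ shorter than $\eta'N$ contributes at most $\sum_J\|\nu_n\|^2\le(C\eta'+\eta)N$. A longer piece contributes at most $C(\eta')\eta^2N$ when $\eta$ is small, by the normal equations and $\EE\nu_nX_n^*=0$. Choosing $\eta'$ and then $\eta$, we obtain for every $\chi>0$
\begin{equation}\label{good}
\PP\{\Gamma_N\ge\chi\ \text{ or }\ Z^2\ge\chi N\}\le Ce^{-cN}.
\end{equation}

Suppose that $\hat\tau_j>\tau_j+r$ for an integer $1\le r\le N$; the other side is symmetric. Take $\varphi'$ from Lemma 3 with $l=\tau_j+r$, and denote its cut points and values by $n_i$ and $b_i$. With $\varphi=\pi$, inequality (\ref{path}) gives $\|\mu_{\varphi'}-\mu_\pi\|\le4Z$. Fix a small $\eta>0$. By (\ref{good}) and Lemma 1, outside an event of probability $Ce^{-cN}$,
\[
|n_i-\tau_i|\le\eta N,\qquad\|b_i-a_i\|\le\eta\qquad\text{for all }i.
\]
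Since $n_j\ge\tau_j+r$, this is impossible for $r>\eta N$. The first assertion follows.

For the second, let $\varphi$ be $\varphi'$ with its $j$th cut point moved to $\tau_j$. Put $J=(\tau_j,n_j]$ and $b=b_j-b_{j+1}$. Now (\ref{path}) gives
\[
0\le2\sum_{n\in J}\langle\nu_n+(a_{j+1}-b_{j+1})X_n,\,bX_n\rangle-\frac12\sum_{n\in J}\|bX_n\|^2 .
\]
By (\ref{conc}), outside an event of probability $Ce^{-cr}$, the centered sums over $(\tau_j,\tau_j+l]$ are at most $\eta l$ for all $l\ge r$. The right side above is then $|J|(-\kappa_j^2/2+o(1))$ as $\eta\to0$, uniformly in $J$, by the continuity of $V$. For small $\eta$ this is a contradiction. Since $r\le N$, inequality (\ref{mix}) follows. Finitely many small $N$ are absorbed in $C$. \qed

\section{Proof of Theorem 5}

By Theorem 2, only the upper bounds remain. The next lemma rests on the familiar fact that an underfitted step function does best with its jumps at true change-points (compare Yao and Au (1989)).

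\begin{lem}
Let $0<r\le\delta N$. On an integer interval, let $\pi$ have $m\ge1$ jumps, each of norm at least $B$. Let all its pieces have length at least $\delta N$, except possibly one of length at least $r$. If $f$ has fewer than $m$ jumps there, then
\[
\sum_nh(\overline{\pi_n-f_n})\ge N\Psi(r/N).
\]
\end{lem}

\begin{proof}
Take a jump of $f$ which is not at a jump of $\pi$. The sum is an affine function of its position, until it meets a jump of $\pi$, another jump of $f$, or an end of the interval. Move it that far, in a direction in which the sum does not increase. This reduces the number of misplaced jumps.

We may thus assume that $f$ jumps only where $\pi$ does. Then $f$ equals one matrix $b$ on two adjacent pieces of $\pi$. These have lengths at least $\delta N$ and $r$, and values $a$ and $a'$, say. Apply (\ref{trunc}) with $u=a-b$ and $v=b-a'$.
\end{proof}

From now on $r=[\epsilon N]$. Note that $\Psi(r/N)\ge(r/\epsilon N)\Psi(\epsilon)=\Psi(\epsilon)-o(1)$.

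\medskip
\emph{Method 2.} Let $\varphi,\varphi'\in\mathcal C_N$ have conflicting change-points, and put $f_n=\overline{\varphi_n-\varphi_n'}$. If their numbers of changes differ, Lemma 4 (with $\delta N$ for $r$) gives $H(f)\ge N\Psi(\delta)/2$.

Otherwise we may assume that $n_j(\varphi')>n_j(\varphi)+2r$ for some $j$. On $(0,n_j(\varphi)+r]$ the sequence $\varphi'$ has fewer jumps than $\varphi$. On the disjoint interval $(n_j(\varphi')-r,N]$ the sequence $\varphi$ has fewer jumps than $\varphi'$. Two applications of Lemma 4 give $H(f)\ge N\Psi(r/N)$.

Let $U_*$ be the infimum of $U(\varphi-\varphi')$ over all conflicting pairs. Truncation does not increase $U$, and the truncated differences are uniformly bounded. Hence (\ref{net}) gives
\begin{equation}\label{Ustar}
\ln\EE e^{-U_*}\le-N\min\{\Psi(\epsilon),\tfrac12\Psi(\delta)\}+o(N).
\end{equation}

If the true vector of change-points is kept in step 2, the output is correct. Otherwise, for every $\eta>0$, there is a conflicting pair with $S(\varphi),S(\varphi')\le S(\pi)+\eta$. Let $T$ be the union of the change-points of $\pi$, $\varphi$ and $\varphi'$. Subtracting $\|Y-P_TY\|^2$, we see that $\mu_\varphi$ and $\mu_{\varphi'}$ both lie within $(Z^2+\eta)^{1/2}$ of $P_TY$. So an error implies $8\sigma^2U_*\le4Z^2$.

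Apply (\ref{Z}) conditionally on the predictors, and then Jensen's inequality. The risk is at most
\[
C_\gamma(N+1)^{3\bar k}\big(\EE e^{-U_*}\big)^\gamma .
\]
Using (\ref{Ustar}) and letting $\gamma\uparrow1$, we obtain (\ref{main}).

\medskip
\emph{Method 1.} Let $\Lambda_N$ be the distance from $\mu_\pi$ to the signals with at most $k-1$ jumps, with $\Lambda_N=\infty$ for $k=0$. We claim that, for arbitrary predictors,
\begin{equation}\label{count}
Z<\min\{\sqrt{\lambda N},\ \Lambda_N-\sqrt{\lambda N}\}\quad\Longrightarrow\quad\hat k=k.
\end{equation}
Indeed, $Q_k\le\|\nu\|^2$. Adding the true change-points to a fit with $2\bar k$ jumps shows that $Q_{2\bar k}\ge\|\nu\|^2-Z^2$. Hence $\hat k\le k$.

For $k\ge1$, let the signal $\mu'$ attain $Q_{k-1}$, and let $T$ be the union of its cut points and the true ones. Then
\[
Q_{k-1}-Q_{2\bar k}\ge\|Y-\mu'\|^2-\|Y-P_TY\|^2=\|P_TY-\mu'\|^2\ge(\Lambda_N-Z)^2>\lambda N.
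\]
Since $Q_m$ does not increase in $m$, this gives $\hat k\ge k$ and proves (\ref{count}).

Now let D hold with a constant $V$, so that $h(u)=\tr uVu^*/4\sigma^2$. For a fixed $u+v$, the minimum of $\delta h(u)+xh(v)$ is $\frac{x\delta}{x+\delta}h(u+v)$. Hence
\[
\Psi(x)=\frac{\omega B^2}{4\sigma^2}\cdot\frac{x\delta}{x+\delta},
\]
which gives (\ref{closed}).

Recall that $U(f)=H(f)+o(N)$ uniformly over truncated differences. Therefore Lemma 4 gives, uniformly on $\mathcal C_N$,
\[
\frac{d_j^\pm(\pi,\tau_j\pm r)}{4\sigma^2}\ge N\Psi(\epsilon)-o(N),\qquad
\Lambda_N^2\ge4\sigma^2N\Psi(\delta)-o(N)=4\lambda N-o(N).
\]
By (\ref{fin}), the estimates computed with the true $k$ err by more than $\epsilon N$ with probability at most $e^{-N\Psi(\epsilon)+o(N)}$. By (\ref{count}) and (\ref{Z}),
\[
\PP_\pi\{\hat k\ne k\}\le e^{-N\lambda/2\sigma^2+o(N)}=e^{-N\Psi(\delta)/2+o(N)}.
\]
Adding the two bounds proves the theorem. \qed

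\medskip
For Corollary 2, Lemma 1 gives a $\chi>0$ such that $\Lambda_N^2\ge\chi N$ whenever $N$ is large and $\Gamma_N<\chi$. Take $\lambda<\chi/4$, and combine (\ref{count}) with (\ref{good}) under A--C, or with (\ref{Z}) under D--E.

\end{document}
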